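# The Minimax Rate of Distribution Regression for Every Mean Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider regression on probability distributions when each of the $l$ inputs is observed through only $N$ sample points. Under the regularity, capacity and Hölder assumptions of Fang, Guo and Zhou, we determine the minimax rate in the $L^2$-norm up to constants, for every embedding kernel $k$ of infinite rank and all $N\ge(\log l)^5$. In the worst case over $h$-Hölder regression kernels, the second stage of sampling contributes $\big(S(\log l)/\sqrt{N\log l}\big)^h$, where $S(m)$ is the largest possible sum of $m$ singular values associated with $k$. For every $k$ this is of smaller order than $N^{-h/2}$, an order that regularized least squares cannot beat. We obtain the exact order of the second stage sample size needed for the optimal one-stage rate. It is smaller than the known sufficient size by a power of $l$. For a class containing the usual radial kernels the exponent $h$ improves, again sharply. The upper bound uses a data-dependent band-limited correction of the kernel features. The lower bound combines Tverberg's theorem with a secret sharing scheme.

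**Keywords:** Distribution regression, mean embedding, integral operator, bias correction, minimax lower bound

## 1 Introduction

In many learning tasks an input is a population. A district is described by a survey of its residents, or a tissue by some of its cells, while the label belongs to the district or the tissue as a whole. Distribution regression models such data by two stages of sampling.

Let $\tilde X$ be a compact metric space and $X$ the set of Borel probability measures on it. In the first stage, pairs $(x_i,y_i)$, $1\le i\le l$, are drawn independently from a probability measure $\rho$ on $X\times\mathbb R$. In the second stage, given these pairs, points $x_{i,j}\sim x_i$, $1\le j\le N$, are drawn independently. Only $\hat D=\{(\{x_{i,j}\}_{j=1}^N,y_i)\}_{i=1}^l$ is observed.

Let $k$ be a Mercer kernel on $\tilde X$ with reproducing kernel Hilbert space (RKHS) $H$, and write $k_s=k(\cdot,s)$. The *mean embedding* of $x\in X$ is $\mu_x=\int k_s\,dx(s)$. The set $X_\mu=\{\mu_x:x\in X\}$ is compact and convex in $H$. We take the conditional mean of the output to be a function of the embedding, $E[y\mid x]=f_\rho(\mu_x)$, which is automatic when $k$ is characteristic. Errors are measured in the norm $\|\cdot\|_\rho$ of $L^2(\rho_{X_\mu})$, where $\rho_{X_\mu}$ is the law of $\mu_x$.

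Given a second Mercer kernel $K$ on $X_\mu$, with RKHS $(\mathcal H_K,\|\cdot\|_K)$, the standard estimator of $f_\rho$ is

$$f_{\hat D,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1l\sum_{i=1}^l\big(f(\mu_{\hat x_i})-y_i\big)^2+\lambda\|f\|_K^2\Big\},\qquad \hat x_i=\frac1N\sum_{j=1}^N\delta_{x_{i,j}}.\tag{1}$$

Szabó et al. [15] showed that (1) attains the optimal one-stage rate of [4] once $N$ is large enough. Fang, Guo and Zhou [6] removed a logarithm from the requirement on $N$ and covered the case $f_\rho\in\mathcal H_K$. Bachoc et al. [1] lowered the requirement for Gaussian $K$. All of these are sufficient conditions, and their order does not depend on $k$.

The purpose of this paper is to find, for each $k$, how large $N$ really has to be. Section 2 states the results and Section 3 relates them to earlier work. Section 4 constructs the corrected features used by our estimator. Section 5 proves the theorems, and the appendix proves a lemma needed for the lower bound.

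## 2 Main Results

We assume $\dim H=\infty$ and normalize $\sup_sk(s,s)=1$. Put $K_u=K(u,\cdot)$ and $\kappa=\sup_{u\in X_\mu}\|K_u\|_K$. Let $L_Kf=\int f(u)K_u\,d\rho_{X_\mu}(u)$ and $\mathcal N(\lambda)=\operatorname{Tr}\big(L_K(L_K+\lambda I)^{-1}\big)$.

Fix $\frac12\le r\le1$, $\alpha>\frac12$ and $M,R,c_0>0$. Let $\mathcal P_K$ be the set of all $\rho$ with $|y|\le M$ that satisfy the *regularity* and *capacity* conditions

$$f_\rho=L_K^rg_\rho\ \text{ with }\ \|g_\rho\|_\rho\le R,\qquad \mathcal N(\lambda)\le c_0\lambda^{-\frac1{2\alpha}}\ \text{ for all }\lambda>0.\tag{2}$$

The remaining assumption of [6] is that, for some $0<h\le1$ and $L>0$,

$$\|K_u-K_v\|_K\le L\|u-v\|_H^h,\qquad u,v\in X_\mu.\tag{3}$$

We treat (3) as one end of a scale of conditions. For a map $F$ from $H$ to a Hilbert space, let $[F]_\theta$ be its $\theta$-Hölder seminorm if $0<\theta\le1$, and the $(\theta-1)$-Hölder seminorm of its Fréchet derivative if $1<\theta\le2$. Let $h\le q\le2h$.

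**Condition $(\mathrm H_q)$.** There is a bounded map $F:H\to\mathcal H_K$ with $F(u)=K_u$ on $X_\mu$, such that $[F]_h<\infty$ and $\sup_{v\in X_\mu}[F(\cdot)(v)]_q<\infty$.

For $q=h$ this condition is equivalent to (3): take $F(u)=K_{\Pi u}$, where $\Pi$ is the nearest point projection onto $X_\mu$. The radial kernels $\exp(-\|u-v\|_H^{2h})$ and $(1+\|u-v\|_H^{2h})^{-1}$ satisfy it with $q=2h$ and $F(u)=K(u,\cdot)|_{X_\mu}$. Set

$$p=h+(2r-1)(q-h).$$

Thus $p=h$ under the assumptions of [6], and $p=2rh$ for these radial kernels.

The embedding kernel enters through one sequence. For $x\in X$, let $\sigma_1(x)^2\ge\sigma_2(x)^2\ge\cdots$ be the eigenvalues of the operator $T_x=\int k_s\otimes k_s\,dx(s)$ on $H$. Define

$$S(m)=\sup_{x\in X}\sum_{j=1}^m\sigma_j(x),\qquad \varepsilon(m,N)=\frac{S(m)}{\sqrt{mN}},\qquad \varepsilon_{l,N}=\varepsilon\big(\lceil\min\{\log l,N^{1/5}\}\rceil,N\big).\tag{4}$$

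Non-integer arguments of $S$ are rounded up. Lemma 4 below shows that $S(m)=o(\sqrt m)$ for every $k$.

Our estimator replaces $K_{\mu_{\hat x_i}}$ by two corrected features $\Psi_i,\Psi_i'\in\mathcal H_K$. They are computed, as described in Section 4, from disjoint parts of the $i$th second stage sample. Let

$$\hat Lf=\frac1l\sum_{i=1}^l\langle\Psi_i',f\rangle_K\Psi_i,\qquad \tilde f=(\hat L+\lambda I)^{-1}\frac1l\sum_{i=1}^ly_i\Psi_i,\tag{5}$$

with $\tilde f=0$ if the inverse does not exist. The estimator $f^\sharp$ is $\tilde f$ truncated pointwise to $[-M,M]$. Its parameters are given in (16). Throughout, $C$ and $c$ denote positive constants that may depend on the kernels and the fixed parameters, but not on $l$, $N$, $m$, $n$ or $\rho$.

**Theorem 1.** *If $K$ satisfies $(\mathrm H_q)$, then for all $l\ge2$ and $N\ge1$,*

$$\sup_{\rho\in\mathcal P_K}\Big(E\|f^\sharp-f_\rho\|_\rho^2\Big)^{1/2}\le C\Big(l^{-\frac{2\alpha r}{4\alpha r+1}}+\varepsilon_{l,N}^{\,p}\Big).\tag{6}$$

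There is no embedding kernel for which this bound can be improved.

**Theorem 2.** *For every $k$, $0<h\le1$ and $h\le q\le2h$, there is a Mercer kernel $K$ satisfying $(\mathrm H_q)$, independent of $l$ and $N$, such that for all $l\ge2$ and $N\ge(\log l)^5$,*

$$\inf_{\hat f}\sup_{\rho\in\mathcal P_K}E\|\hat f-f_\rho\|_\rho\ge c\left(l^{-\frac{2\alpha r}{4\alpha r+1}}+\Big(\frac{S(\log l)}{\sqrt{N\log l}}\Big)^{p}\right).\tag{7}$$

*The infimum is over all estimators based on $\hat D$.*

**Corollary 3.** *Let*

$$N^*(l)=l^{\frac{4\alpha r}{p(4\alpha r+1)}}\,\frac{S(\log l)^2}{\log l}.\tag{8}$$

*If $K$ satisfies $(\mathrm H_q)$ and $N\ge N^*(l)$, then $E\|f^\sharp-f_\rho\|_\rho\le Cl^{-\frac{2\alpha r}{4\alpha r+1}}$ for all $\rho\in\mathcal P_K$. For the kernel of Theorem 2, no estimator attains this rate uniformly on $\mathcal P_K$ if $N/N^*(l)\to0$.*

## 3 Comparison and Discussion

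Write $\lambda_0=l^{-\frac{2\alpha}{4\alpha r+1}}$, so that the one-stage rate is $\lambda_0^r$. Put $\Theta(l)=S(\log l)^2/\log l$, which tends to zero. The table lists the values of $N$ that give the rate $\lambda_0^r$.

| Result | Condition on $K$ | Order of $N$ |
|---|---|---|
| [15], for $r>\frac12$ | (3) | $\lambda_0^{-(2r+1)/h}\log l$ |
| [6, Theorem 2] | (3) | $\lambda_0^{-(2r+1)/h}$ |
| Corollary 3 | (3) | $\lambda_0^{-2r/h}\,\Theta(l)$, sharp |
| Corollary 3 | $(\mathrm H_{2h})$ | $\lambda_0^{-1/h}\,\Theta(l)$, sharp |

For Gaussian $K$, the second stage bound of [1, Theorem 3.4] contains the term $(\lambda N)^{-1}$. At $\lambda=\lambda_0$ this term has order $\lambda_0^r$ only if $N\gtrsim\lambda_0^{-(1+r)}$. Corollary 3 needs only $\lambda_0^{-1}\Theta(l)$. Upper bounds for other algorithms appear in [8, 12].

The factor $\Theta$ is explicit for the usual kernels. Let $H$ be norm equivalent to the Sobolev space $W_2^\nu([0,1]^d)$ with $\nu>d/2$. Then $\sigma_j(x)\le Cj^{-\nu/d}$ uniformly in $x$ [2], and Lebesgue measure attains this order. Hence

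$$\Theta(l)\asymp\begin{cases}(\log l)^{1-2\nu/d},& d/2<\nu<d,\\ (\log\log l)^2/\log l,&\nu=d,\\ 1/\log l,&\nu>d.\end{cases}$$

The last order also holds for Gaussian $k$. For example, take Gaussian $k$, $K(u,v)=e^{-\|u-v\|_H}$ and $r=\alpha=1$. The requirement $N=l^{12/5}$ of [6] becomes $N\asymp l^{4/5}/\log l$.

Algorithm (1) cannot reach (6), whatever $\lambda>0$ is used. To see this, let $x$ be uniform on two points with different features $k_s$. Put $\psi(u)=1+\|u-\mu_x\|_H^h$, let $K(u,v)$ be a small multiple of $\psi(u)\psi(v)$, and let $\rho$ be the point mass at $(x,b)$ for a small $b>0$. With $\psi_i=\psi(\mu_{\hat x_i})\in[1,3]$, we have $f_{\hat D,\lambda}(\mu_x)\le b\sum\psi_i/\sum\psi_i^2$. The error is therefore at least $\frac b{9l}\sum(\psi_i-1)$, whose mean is at least $cN^{-h/2}$.

Several of our ideas have precedents.

- The scale $(N\log l)^{-1/2}$ was found by Vinayak et al. [19] for estimating a binomial mixing distribution, with a moment matching lower bound. Liu [11] extends that result to real measurements, using statistics that are affine in each observation. Formula (4) gives the corresponding scale in infinite dimensions.
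- Band-limited smoothing is classical in deconvolution [5] and is used for bias reduction in [20]. Using a replicate as an instrument, as in (5), is also classical [7].
- The secret sharing scheme in the appendix is that of Komargodski, Naor and Yogev [9]. Relations between secret sharing and polynomial approximation appear in [3]. Our way of joining blocks is akin to the composition of dual polynomials in [14].

The results have some limits. Theorem 2 holds for every $k$, but for a constructed $K$, so a particular smooth $K$ may allow a smaller $N$. We do not claim that (6) is sharp when $N<(\log l)^5$; this range does not affect Corollary 3. Finally, $f^\sharp$ involves integrals in $O(\log l)$ variables, and we do not study its computational cost.

## 4 Correcting Kernel Features by Band-limited Smoothing

We start with the properties of $S$.

**Lemma 4.** *The sequence $S(m)$ is nondecreasing, $S(m)/m$ is nonincreasing, $1\le S(m)\le\sqrt m$, and $S(m)=o(\sqrt m)$. Moreover,*

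$$\sum_{j>m}\sigma_j(x)^2\le S(m)^2/m\qquad\text{for all }x\in X.\tag{9}$$

*Proof.* The monotonicity statements hold because $\sigma_j(x)$ is nonnegative and nonincreasing in $j$. A point mass gives $S(1)\ge1$, and $\operatorname{Tr}T_x\le1$ gives $S(m)\le\sqrt m$.

By compactness, for each $t>0$ all the $k_s$ lie within distance $t$ of a subspace of some finite dimension $j_0$. Then $\sum_{j>j_0}\sigma_j(x)^2\le t^2$ for all $x$, so $S(m)\le\sqrt{j_0}+t\sqrt m$. Hence $S(m)=o(\sqrt m)$.

Let $w^2$ be the left side of (9). Every subspace $V$ of dimension at most $m$ satisfies $\int\operatorname{dist}(k_s,V)^2dx(s)\ge w^2$. We can therefore choose $s_1,\dots,s_m$ so that each $k_{s_i}$ is at distance at least $w$ from the span of the earlier ones. Their Gram determinant is at least $w^{2m}$. If $x'$ is uniform on these points, then $\prod_{j\le m}\sigma_j(x')\ge(w/\sqrt m)^m$. The arithmetic-geometric mean inequality gives $S(m)\ge w\sqrt m$. □

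In particular, changing $m$ and $N$ by bounded factors changes $\varepsilon(m,N)$ by a bounded factor.

Let $\varphi_1$ be the probability density on $\mathbb R$ proportional to $(\sin(t/4)/t)^4$. It is even, it and all its derivatives are $O(t^{-4})$, and its Fourier transform is supported in $[-1,1]$. Put $\varphi(w)=\prod_{i=1}^m\varphi_1(w_i)$.

Take $u\in H$, orthonormal $e_1,\dots,e_m\in H$, numbers $\beta_i>0$, and a bounded continuous map $F$ from $H$ to a Hilbert space. For $z\in\mathbb R^m$ define

$$Bz=\sum_{i=1}^m\beta_iz_ie_i,\qquad G(z)=\int_{\mathbb R^m}F\big(u+B(z+w)\big)\varphi(w)\,dw.\tag{10}$$

We write $\partial_a=\sum_ia^{(i)}\partial_i$ for the derivative along $a\in\mathbb R^m$, and $\mathbb D$ for the closed complex unit disc.

**Lemma 5.** *Let $0<\theta\le2$ and $\beta=\max_i\beta_i$. There is $C_\theta$, depending only on $\theta$, such that for all $a,a_1,\dots,a_n\in\mathbb R^m$,*

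$$\Big\|\prod_{j=1}^n(1+\partial_{a_j})G(0)-G\Big(\sum_ja_j\Big)\Big\|\le C_\theta[F]_\theta\beta^\theta\,2^m\exp\Big(2\sup_{z\in\mathbb D^m}\sum_j|a_j\cdot z|^2\Big),\tag{11}$$

$$\big\|(1+\partial_a/n)^nG(0)-G(a)\big\|\le C_\theta[F]_\theta\beta^\theta\exp\big(2\|a\|_1^2/n\big).\tag{12}$$

*Proof.* By pairing with unit vectors we may assume that $F$ is real valued. Since $G$ is the convolution of a bounded function with $\varphi$, all its derivatives are bounded and have spectrum in $[-1,1]$ in each variable. By Bernstein's inequality, differentiation does not increase their supremum norms.

Suppose $\theta\le1$. In $\partial_iG$, move the derivative onto $\varphi$. Since $\int\varphi_1'=0$, we may subtract from $F$ its value at $w_i=0$. This gives $|\partial_iG|\le[F]_\theta\beta^\theta\int|t|^\theta|\varphi_1'(t)|\,dt$. If $\theta>1$, the same argument applied to $\beta_jDF(\cdot)e_j$, with exponent $\theta-1$, bounds $\partial_i\partial_jG$. In both cases

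$$\|\partial^\gamma G\|_\infty\le C_\theta[F]_\theta\beta^\theta\qquad\text{for all multi-indices with }|\gamma|\ge2.$$

Now let

$$Q(z)=\prod_j(1+a_j\cdot z)e^{-a_j\cdot z}=1+\sum_{|\gamma|\ge2}Q_\gamma z^\gamma.$$

The derivatives of $G$ are uniformly bounded, so $e^{\partial_a}$ acts as translation by $a$, and all the series involved converge absolutely. Thus

$$\prod_j(1+\partial_{a_j})G(0)-G\Big(\sum_ja_j\Big)=\sum_{|\gamma|\ge2}Q_\gamma\,\partial^\gamma G\Big(\sum_ja_j\Big).$$

It remains to bound $\sum|Q_\gamma|$. For complex $t$ we have $|1+t|^2\le e^{2\operatorname{Re}t+|t|^2}$, so $|(1+t)e^{-t}|\le e^{|t|^2/2}$. Cauchy's estimate on $(2\mathbb D)^m$ and the identity $\sum_\gamma2^{-|\gamma|}=2^m$ give (11).

For (12), take $a_j=a/n$. Then $Q(z)=\sum_ib_i(a\cdot z)^i$, where $|\sum_ib_it^i|\le e^{|t|^2/(2n)}$. Cauchy's estimate on $|t|=2\|a\|_1$ gives $\sum|Q_\gamma|\le\sum_i|b_i|\|a\|_1^i\le2e^{2\|a\|_1^2/n}$. □

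We now construct the corrected feature. Take three independent samples of size $n$ from $x$, with empirical measures $\hat x^0,\hat x^1,\hat x^2$. Write $u_i=\mu_{\hat x^i}$ and $T_i=T_{\hat x^i}$.

The first sample fixes the directions and widths of the smoothing. Let $e_1,\dots,e_m$ be measurably chosen leading orthonormal eigenvectors of $T_0$, and let $P$ be the orthogonal projection onto their span. Put

$$\tau_i=\sigma_i(\hat x^0)+\frac1m,\qquad\tau=\sum_{i=1}^m\tau_i,\qquad\beta_i^2=\frac{\tau_i\tau}{mn}.$$

Write $\varepsilon=\varepsilon(m,n)\le1$. Since $1\le\tau\le2S(m)$,

$$\sum_i\beta_i^2\le4\varepsilon^2,\qquad\sum_i\sigma_i(\hat x^0)^2\beta_i^{-2}\le mn,\qquad\sum_i\beta_i^{-2}\le m^3n.\tag{13}$$

Define $G$ by (10), with $u=u_1$ and the map $F$ of $(\mathrm H_q)$. Let $s_1,\dots,s_n$ be the points of the last sample, and let $\Gamma=e^{66m}$. Set

$$a_j=\frac1nB^{-1}P(k_{s_j}-u_1),\qquad\Phi=\prod_{j=1}^n(1+\partial_{a_j})G(0),\qquad\Psi=\Phi\,\mathbf 1\{\|\Phi\|_K\le2\kappa\Gamma\}.\tag{14}$$

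**Proposition 6.** *If $n\ge32m^5$, then uniformly in $x\in X$,*

$$\|E\Psi-K_{\mu_x}\|_K\le C\varepsilon^h,\qquad\|E\Psi-K_{\mu_x}\|_\infty\le C\varepsilon^q,\qquad E\|\Psi-K_{\mu_x}\|_K^2\le C\Gamma\varepsilon^{2h}.$$

*Proof.* Write $\mu=\mu_x$. Let $Z$ be the norm of the centered average of $n$ i.i.d. vectors in the unit ball of a separable Hilbert space. By [13, Theorem 3.5], $\mathbb P(Z>t)\le2e^{-nt^2/8}$. Integrating, and using $tZ\le nZ^2/16+4t^2/n$, we get

$$Ee^{nZ^2/16}\le3,\qquad Ee^{tZ}\le3e^{4t^2/n}.\tag{15}$$

This applies to $\|u_1-\mu\|_H$ and to the independent variables $Z_i=\|T_i-T_x\|_{HS}$. We first prove the three bounds for $\Phi$.

*Second moment.* For $z\in\mathbb D^m$, let $\omega=\sum_iz_i\beta_i^{-1}e_i$ in the complexification of $H$. By $u_1\otimes u_1\preceq T_1$ and (13),

$$\sum_j|a_j\cdot z|^2=\frac1{n^2}\sum_j|\langle\omega,k_{s_j}-u_1\rangle|^2\le\frac2n\langle(T_1+T_2)\omega,\omega\rangle\le4m+2m^3(2Z_0+Z_1+Z_2).$$

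Hence (11) with $\theta=h$ and (15) give

$$E\Big\|\Phi-G\Big(\sum_ja_j\Big)\Big\|_K^2\le C\varepsilon^{2h}4^me^{16m}e^{1536m^6/n}\le C\Gamma\varepsilon^{2h}.$$

The vector $G(\sum_ja_j)$ is the average of $F$ over the points $(I-P)u_1+Pu_2+Bw$. Their mean square distance from $\mu$ is at most $2/n+C\varepsilon^2\le Cm\varepsilon^2$. The Hölder continuity of $F$ now gives $E\|\Phi-K_\mu\|_K^2\le C\Gamma\varepsilon^{2h}$.

*Bias.* The construction of $\Phi$ commutes with evaluation at $v\in X_\mu$. It therefore suffices to bound the bias by $C[F]_\theta\varepsilon^\theta$ for a general bounded $F$ and $0<\theta\le2$. We then apply this to $F$ with $\theta=h$, and to $F(\cdot)(v)$ with $\theta=q$.

Given the first two samples, the $a_j$ are independent and $\Phi$ is affine in each of them. Its conditional mean is thus $(1+\partial_a/n)^nG(0)$, where $a=B^{-1}P(\mu-u_1)$. By (13),

$$2\|a\|_1^2/n\le2m^3\|\mu-u_1\|_H^2\le n\|\mu-u_1\|_H^2/16.$$

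So (12) and (15) give $\|E\Phi-EG(a)\|\le C[F]_\theta\varepsilon^\theta$.

Next, $EG(a)=EF(\mu+\xi)$, where $\xi=(I-P)(u_1-\mu)+Bw$ and $w\sim\varphi$ is independent of the samples. As $P$ is independent of $u_1$, we have $E\xi=0$ and

$$E\|\xi\|_H^2\le\frac1nE\operatorname{Tr}\big((I-P)T_x\big)+C\varepsilon^2.$$

We decompose

$$\operatorname{Tr}\big((I-P)T_x\big)=\operatorname{Tr}\big((I-P)T_0\big)+\operatorname{Tr}(T_x-T_0)+\operatorname{Tr}\big(P(T_0-T_x)\big).$$

The first term is at most $S(m)^2/m$ by (9). The second has mean zero. The third has mean at most $\sqrt m\,EZ_0\le\sqrt{m/n}\le1/m$. Thus $E\|\xi\|_H^2\le C\varepsilon^2$, and

$$\|EF(\mu+\xi)-F(\mu)\|\le[F]_\theta E\|\xi\|_H^\theta\le C[F]_\theta\varepsilon^\theta.$$

For $\theta>1$ we used here that the linear Taylor term has mean zero.

*Truncation.* On the event $\|\Phi\|_K>2\kappa\Gamma$ we have $\|K_\mu\|_K\le\frac12\|\Phi\|_K\le\|\Phi-K_\mu\|_K$. Hence $\|\Psi-K_\mu\|_K\le\|\Phi-K_\mu\|_K$ always, and

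$$E\|\Psi-\Phi\|_K\le\frac{2}{\kappa\Gamma}E\|\Phi-K_\mu\|_K^2\le C\varepsilon^{2h}.$$

Since $\|\cdot\|_\infty\le\kappa\|\cdot\|_K$ and $q\le2h$, all three bounds pass to $\Psi$. □

## 5 Proofs of Main Results

If $N<192$, we set $f^\sharp=0$, and (6) is trivial. Otherwise we choose

$$n=\Big\lfloor\frac N6\Big\rfloor,\qquad m=\Big\lceil\frac{\min\{\log l,N^{1/5}\}}{264(4\alpha r+1)}\Big\rceil,\qquad\lambda=\max\{\lambda_0,\varepsilon(m,n)^{2h}\}.\tag{16}$$

The features $\Psi_i$ and $\Psi_i'$ are given by (14), applied to two disjoint groups of $3n$ points from $\{x_{i,j}\}_j$.

We use the following form of the operator Bernstein inequality [16, Theorem 7.7.1]. Let $W_i$ be independent, centered, self-adjoint Hilbert–Schmidt operators with $\|W_i\|\le b$. Suppose $\sum EW_i^2\preceq V$ and $\|V\|\le v$. Then for $t\ge\sqrt v+b/3$,

$$\mathbb P\Big(\lambda_{\max}\Big(\sum W_i\Big)>t\Big)\le4\Big(1+\frac{\operatorname{Tr}V}v\Big)\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).\tag{17}$$

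This follows from the matrix statement by compressing to finite dimensions and raising the top eigenvalue of $V$ to $v$.

*Proof of Theorem 1.* With the choices (16) we have $n\ge32m^5$, and

$$\varepsilon:=\varepsilon(m,n)\le C\varepsilon_{l,N},\qquad\Gamma^4\le Cl^{\frac1{4\alpha r+1}},\qquad l\lambda\ge l^{\frac1{4\alpha r+1}}.\tag{18}$$

Let $\bar\Psi=E[\Psi\mid x]$, $\Delta=\bar\Psi-K_{\mu_x}$ and $A=E[\bar\Psi\otimes\bar\Psi]+\lambda I$. Given $x$, the variables $y,\Psi,\Psi'$ are independent, so $E\hat L+\lambda I=A$. On $\mathcal H_K$ we have $L_K=E[K_{\mu_x}\otimes K_{\mu_x}]$. Proposition 6 gives $\|\Delta\|_K^2\le C\lambda$, and hence

$$c(L_K+\lambda I)\preceq A\preceq C(L_K+\lambda I).\tag{19}$$

By (2) we may write $f_\rho=L_K^{r-1/2}g$ with $\|g\|_K\le R$. The interpolation inequality and $\|L_K^{1/2}\Delta\|_K=\|\Delta\|_\rho\le\|\Delta\|_\infty$ yield

$$|\langle\Delta,f_\rho\rangle_K|\le R\|\Delta\|_K^{2-2r}\|\Delta\|_\infty^{2r-1}\le C\varepsilon^p.\tag{20}$$

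*Step 1: stability.* Put $z_i=A^{-1/2}\Psi_i$, $z_i'=A^{-1/2}\Psi_i'$ and $Y_i=\frac12(z_i\otimes z_i'+z_i'\otimes z_i)$. With $U=4\kappa^2\Gamma^2/\lambda$, we have $\|Y_i\|\le U$ and $EY_i^2\preceq UE[z_i\otimes z_i]$. The operator $E[z_i\otimes z_i]$ has trace at most $U$. Its norm is at most $1+\lambda^{-1}E\|\Psi-\bar\Psi\|_K^2\le C\Gamma$.

Apply (17) to $W_i=EY_i-Y_i$, with $b=2U$, $v=ClU\Gamma$ and $t=l/2$. By (18), $l/(U\Gamma)\ge cl^{\frac1{4(4\alpha r+1)}}$ and $U\le Cl$. The condition on $t$ therefore holds for large $l$, and bounded $l$ only affects constants. We conclude that, outside an event of probability at most $C/l$,

$$\langle(\hat L+\lambda I)f,f\rangle_K\ge\tfrac12\langle Af,f\rangle_K\qquad\text{for all }f\in\mathcal H_K.\tag{21}$$

When (21) holds, $\hat L+\lambda I$ is invertible. Moreover $(\hat L+\lambda I)(\tilde f-f_\rho)=\bar\zeta-\lambda f_\rho$, where $\bar\zeta$ is the average of

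$$\zeta_i=\big(y_i-\langle\Psi_i',f_\rho\rangle_K\big)\Psi_i.$$

Taking $f=\tilde f-f_\rho$ in (21) and using (19), we obtain

$$\|\tilde f-f_\rho\|_\rho\le C\|A^{-1/2}(\bar\zeta-\lambda f_\rho)\|_K.$$

*Step 2: bias and variance.* By (19) and $\frac12\le r\le1$, we have $\lambda\|A^{-1/2}f_\rho\|_K\le C\lambda^r$.

Conditional independence gives $E\zeta_1=-E[\langle\Delta,f_\rho\rangle_K\bar\Psi]$. By (20), $|\langle E\zeta_1,f\rangle_K|\le C\varepsilon^p\|A^{1/2}f\|_K$ for every $f$. Thus $\|A^{-1/2}E\zeta_1\|_K\le C\varepsilon^p$.

Proposition 6 gives $E[(y-\langle\Psi',f_\rho\rangle_K)^2\mid x]\le C(1+\Gamma\lambda)$. Together with (19) it also gives $E\|A^{-1/2}\Psi\|_K^2\le C(\mathcal N(\lambda)+\Gamma)$. Since $\lambda\le1$ and $\lambda\mathcal N(\lambda)\le\kappa^2$,

$$E\|A^{-1/2}(\bar\zeta-E\zeta_1)\|_K^2\le\frac Cl(1+\Gamma\lambda)(\mathcal N(\lambda)+\Gamma)\le C\,\frac{\mathcal N(\lambda)+\Gamma^2}l\le C\lambda_0^{2r}.$$

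The last step uses (2) and (18).

Truncation to $[-M,M]$ does not increase the error, and it bounds the error by $2M$ when (21) fails. Therefore

$$E\|f^\sharp-f_\rho\|_\rho^2\le C\big(\lambda^{2r}+\varepsilon^{2p}+\lambda_0^{2r}+l^{-1}\big).$$

Finally, $p\le2rh$ implies $\lambda^r\le\lambda_0^r+\varepsilon^p$. This proves (6). □

For the lower bound we need two laws on $X$ whose embeddings are well separated, but whose samples look alike. Fix a nonconstant $g_0\in H$, with a minimum at $s_-$ and a maximum at $s_+$. The continuous affine functional

$$\Lambda(u)=\frac{\langle u,g_0\rangle_H-g_0(s_-)}{g_0(s_+)-g_0(s_-)}$$

maps $X_\mu$ onto $[0,1]$. The next lemma is proved in the appendix.

**Lemma 7.** *There are $c_1,\eta_0\in(0,1]$ with the following property. Let $m\ge1$, $N\ge m^3$, $t\in[\frac38,\frac58]$ and $0<\eta\le\eta_0$. Then there are $x_*\in X$ with $\Lambda(\mu_{x_*})=t$, and finitely supported probability measures $\pi_0,\pi_1$ on $X$, such that:*

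(a) *$\|\mu_x-\mu_{x_*}\|_H\le2\eta N^{-1/3}$ on both supports;*

(b) *$\|\mu_x-\mu_{x'}\|_H\ge c_1\eta\,\varepsilon(m,N)$ for $x\in\operatorname{supp}\pi_0$ and $x'\in\operatorname{supp}\pi_1$;*

(c) *the laws $P_i=\int x^{\otimes N}d\pi_i(x)$ satisfy $\operatorname{TV}(P_0,P_1)\le e^{-m}$.*

Call $\chi:H\to[0,1]$ a *cutoff at scale $t$* if $\|D\chi\|\le C/t$ and $D\chi$ is $C/t^2$-Lipschitz. Then $[\chi]_\theta\le Ct^{-\theta}$ for $0<\theta\le2$.

For any nonempty $U\subset H$ there is a cutoff at scale $t$, with an absolute constant, that equals $1$ on $U$ and $0$ at distance at least $t$ from $U$. Indeed, by the regularization of Lasry and Lions [10], the $1$-Lipschitz function $\min\{\operatorname{dist}(\cdot,U),t\}$ is uniformly within $t/4$ of a $1$-Lipschitz function whose derivative is $4/t$-Lipschitz. Compose the latter with a smooth step that falls from $1$ to $0$ on $[t/4,3t/4]$.

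*Proof of Theorem 2.*

*Step 1: the kernel.* Let $\iota=(m,N)$ run over the pairs of powers of two with $N\ge m^3$. Put $\vartheta=\frac13$ if $q=h$, and $\vartheta=\min\{\frac13,\frac{q-h}{2h}\}$ otherwise. Then $\sum_\iota N^{-\vartheta}<\infty$. So, with $\varrho_\iota=c_2N^{-\vartheta}$ and $c_2$ small, there are disjoint intervals

$$I_\iota=[t_\iota-2\varrho_\iota,t_\iota+2\varrho_\iota]\subset[\tfrac38,\tfrac58].$$

Fix $\eta\le\eta_0$ with $3\eta[\Lambda]_1\le c_2$, and apply Lemma 7 to each $\iota$ with $t=t_\iota$. Let $U_\iota^0,U_\iota^1$ be the embeddings of the two supports, and put

$$\varepsilon_\iota=c_1\eta\,\varepsilon(m,N)\le\eta N^{-1/2},\qquad a_\iota=\varepsilon_\iota^{q-h}\in[\varepsilon_\iota^h,1].$$

Let $\chi_\iota$ be the cutoff at scale $\varepsilon_\iota$ associated with $U_\iota^1$. It vanishes on $U_\iota^0$. The sets $U_\iota^0$, $U_\iota^1$ and the support of $\chi_\iota$ lie in the slab $\{|\Lambda-t_\iota|\le\varrho_\iota\}$.

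We define a first group of real features on $H$.

- If $q=h$, take the single feature $\psi=\xi+\sum_\iota\varepsilon_\iota^h\chi_\iota$. Here $\xi$ is a smooth function of $\Lambda$, equal to $0$ for $\Lambda\le\frac14$ and to $1$ for $\Lambda\ge\frac38$.
- If $q>h$, take one feature $\psi_\iota=a_\iota\xi_\iota+\varepsilon_\iota^h\chi_\iota$ for each $\iota$. Here $\xi_\iota$ is a function of $\Lambda$ and a cutoff at scale $\varrho_\iota$, equal to $1$ on the slab and to $0$ for $\Lambda\notin I_\iota$.

In the second case $a_\iota\le C\varrho_\iota^h$, so

$$[\psi_\iota]_h\le C,\qquad\|\psi_\iota\|_\infty[\psi_\iota]_q\le Ca_\iota\big(a_\iota\varrho_\iota^{-q}+\varepsilon_\iota^{h-q}\big)\le C.\tag{22}$$

For the second group, fix an integer $D>4/(2\alpha-1)$. Choose $s_1,\dots,s_D$ such that the vectors $k_{s_i}-k_{s_-}$ are linearly independent. For $t\in[0,1]^D$ let

$$x^t=\delta_{s_-}+\frac1{8D}\sum_it_i(\delta_{s_i}-\delta_{s_-}).$$

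Then $\Lambda(\mu_{x^t})\le\frac18$, and there is a continuous affine map $\mathbf t:H\to\mathbb R^D$ with $\mathbf t(\mu_{x^t})=t$. Let $\xi_0$ be a smooth function of $\Lambda$, equal to $1$ for $\Lambda\le\frac18$ and to $0$ for $\Lambda\ge\frac14$. Take the features

$$\xi_0(u)\,|z|^{-\alpha D}\sqrt2\cos\big(2\pi z\cdot\mathbf t(u)\big),\qquad z\in\{1,2,\dots\}^D.$$

Since $\sum_z|z|^{4-2\alpha D}<\infty$, they form a bounded $\ell^2$-valued map with bounded first and second derivatives.

Collect both groups in a map $\Xi:H\to\ell^2$. Put $K(u,v)=c_3\langle\Xi(u),\Xi(v)\rangle$ and $F(u)=K(u,\cdot)|_{X_\mu}$. Any two points of $H$ meet at most two of the sets $\Lambda^{-1}(I_\iota)$, so $\Xi$ and $F$ are bounded and $h$-Hölder. This proves $(\mathrm H_q)$ for $q=h$. If $q>h$, then for each $v$ the function $K(\cdot,v)$ involves either a single $\psi_\iota$ or only the second group. So $(\mathrm H_q)$ follows from (22).

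For each $\rho$ used below, the $i$th eigenvalue of $L_K$ is at most $Cc_3i^{-2\alpha}$. We fix $c_3$ so small that this implies the capacity condition in (2). We always take $y\in\{-M,M\}$, so that $\rho$ is determined by its marginal on $X$ and by $f_\rho$.

*Step 2: the second term of (7).* Given $l$ and $N\ge(\log l)^5$, let $m'$ be the least power of two with $m'\ge\log(4l)$. Let $N'$ be the least power of two with $N'\ge\max\{N,(m')^3\}$. Then $m'\asymp\log l$ and $N'\asymp N$. Additional sample points cannot increase the minimax risk, so we may work with $N'$.

Take $\iota=(m',N')$ and write $a=a_\iota$, $\varepsilon=\varepsilon_\iota$. On $U_\iota^0\cup U_\iota^1$ only one feature $\psi$ is nonzero. It equals $a$ on $U_\iota^0$ and $a+\varepsilon^h\le2a$ on $U_\iota^1$. For $w\in\{\frac13,\frac23\}$, let $\rho_w$ have marginal $(1-w)\pi_0+w\pi_1$ and regression function

$$f_w=\frac{b\,\psi}{a+w\varepsilon^h},\qquad b=c_4a^{2r}.$$

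The operator $L_K$ has rank one, with eigenfunction $\psi$ and eigenvalue in $[c_3a^2,4c_3a^2]$. Also $|f_w|\le2b$ on the support. So $\rho_w\in\mathcal P_K$ for a small constant $c_4$.

Under both laws $Ey=b$. By Lemma 7(c), the law of one labelled second stage sample is within $e^{-m'}$, in total variation, of the product of $P_0$ and the law on $\{-M,M\}$ with mean $b$. This product does not depend on $w$. The two laws of $\hat D$ are therefore within $2le^{-m'}\le\frac12$ of each other.

On the other hand, on $U_\iota^0$,

$$|f_{1/3}-f_{2/3}|\ge\frac{b\,\varepsilon^h}{12a}=\frac{c_4}{12}\,\varepsilon^p.$$

Both marginals dominate $\pi_0/3$. By the triangle inequality, the two losses of any estimate sum to at least $c\varepsilon^p$. Integrating against the common part of the two laws of $\hat D$ shows that one of the two risks is at least $c\varepsilon^p/4$. By Lemma 4, $\varepsilon\ge cS(\log l)/\sqrt{N\log l}$.

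*Step 3: the first term of (7).* This is the classical one-stage bound [4], which we verify for our kernel. Let $x=x^t$ with $t$ uniform on $[0,1]^D$. The first group of features vanishes at these inputs. So the normalized cosines are orthonormal eigenfunctions $\phi_i$ of $L_K$, with ordered eigenvalues of order $c_3i^{-2\alpha}$.

Let $J=\lceil l^{1/(4\alpha r+1)}\rceil$ and

$$f_\omega=c_5l^{-1/2}\sum_{i\le J}\omega_i\phi_i,\qquad\omega\in\{-1,1\}^J.$$

Then $\|L_K^{-r}f_\omega\|_\rho^2\le Cc_5^2J^{4\alpha r+1}/l\le Cc_5^2$, and $\|f_\omega\|_\infty\le\kappa^{2r}\|L_K^{-r}f_\omega\|_\rho$. For small $c_5$, we have $|f_\omega|\le M/2$ and the corresponding laws lie in $\mathcal P_K$.

Even if the $x_i$ are revealed, changing one sign of $\omega$ gives a Kullback–Leibler divergence of at most $Cc_5^2$. The total variation distance is then at most $\frac12$ for small $c_5$. By Assouad's lemma [17, Theorem 2.12], for some $\omega$ the number $W$ of wrong signs among $\langle\hat f,\phi_i\rangle_\rho$, $i\le J$, satisfies $EW\ge J/4$. Since $\sqrt W\ge W/\sqrt J$,

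$$E\|\hat f-f_\omega\|_\rho\ge c_5l^{-1/2}E\sqrt W\ge\frac{c_5}4\sqrt{J/l}\ge cl^{-\frac{2\alpha r}{4\alpha r+1}}.$$

Together with Step 2 this proves (7). □

*Proof of Corollary 3.* We have $(\log l)^5=o(N^*(l))$. For $N\ge(\log l)^5$,

$$\varepsilon_{l,N}^{\,p}\asymp\lambda_0^r\big(N^*(l)/N\big)^{p/2}.$$

The first claim follows from Theorem 1. For the second, replace $N$ by $\max\{N,\lceil(\log l)^5\rceil\}$, which cannot increase the minimax risk, and apply Theorem 2. □

## Appendix

*Proof of Lemma 7.*

*Step 1: the base distribution.* Choose $x$ with $\sum_{i\le m}\sigma_i(x)\ge S(m)/2$. Put

$$x_*=\tfrac14x+w\delta_{s_+}+(\tfrac34-w)\delta_{s_-},\qquad w=t-\tfrac14\Lambda(\mu_x)\in[\tfrac18,\tfrac58].$$

Then $\mu_*=\mu_{x_*}$ satisfies $\Lambda(\mu_*)=t$. Let $(\varsigma_i^2,e_i)$ be the ordered eigenpairs of the covariance operator $T_{x_*}-\mu_*\otimes\mu_*$.

Interlacing and $T_{x_*}\succeq T_x/4$ give $\varsigma_i\ge\sigma_{i+1}(x)/2$. Hence $\sum_{i\le m}\varsigma_i\ge S(m)/4-\frac12$. Also $\varsigma_1\ge c$, because $s_+$ and $s_-$ both have mass at least $\frac18$. Together these bounds give $\sum_{i\le m}\varsigma_i\ge cS(m)$.

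*Step 2: blocks and weights.* Let block $j$ consist of the $n_j=2^{j-1}$ indices $2^{j-1}\le i<2^j$, and put $\varsigma_{(j)}=\varsigma_{2^j-1}$. Let $J_0$ be the largest integer with $2^{J_0}-1\le m$, and let $V=\sum_{j\le J_0}n_j\varsigma_{(j)}$. Then

$$cS(m)\le\sum_{i\le m}\varsigma_i\le\varsigma_1+\sum_{j=2}^{J_0+1}n_j\varsigma_{(j-1)}\le3V.$$

Put $b=V/(2m)$. Among the first $J_0$ blocks, keep those with $\varsigma_{(j)}\ge b$, say $j=1,\dots,J$. The discarded blocks contribute at most $mb=V/2$ to $V$. So the weights

$$d_j=n_j\varsigma_{(j)}/b\ge n_j\qquad\text{satisfy}\qquad m\le d:=\sum_{j\le J}d_j\le2m.$$

For $\theta\in\mathbb R^{2^J-1}$ with $|\theta|^2\le\eta^2d/N$, define

$$g_\theta(s)=\sum_i\theta_i\varsigma_i^{-1}\langle k_s-\mu_*,e_i\rangle_H,\qquad dx_\theta=(1+g_\theta)\,dx_*.$$

We have $\int g_\theta\,dx_*=0$ and $\int g_\theta^2\,dx_*=|\theta|^2$. Also $|g_\theta|\le2|\theta|/b\le C\eta(m^3/N)^{1/2}\le1$ if $\eta_0$ is small. Hence $x_\theta\in X$, and

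$$\mu_{x_\theta}=\mu_*+\sum_i\varsigma_i\theta_ie_i.$$

Since $\varsigma_1\le1$ and $|\theta|\le2\eta N^{-1/3}$, every such $x_\theta$ satisfies (a).

*Step 3: matching moments within a block.* By comparison of volumes, the ball of radius $\eta\sqrt{d_j/N}$ in $\mathbb R^{n_j}$ contains a set $\mathcal A_j$ of at least $(4ed_j/n_j)^{n_j}$ points whose mutual distances are at least $\frac{n_j}{4ed_j}\eta\sqrt{d_j/N}$. If the $j$th blocks of $\theta$ and $\theta'$ are distinct points of $\mathcal A_j$, that block contributes at least

$$\Big(\frac{\eta b}{4e}\Big)^2\frac{d_j}N\tag{23}$$

to $\|\mu_{x_\theta}-\mu_{x_{\theta'}}\|_H^2$.

The number of monomials of degree at most $d_j$ in $n_j$ variables is $D_j=\binom{\lfloor d_j\rfloor+n_j}{n_j}\le(2ed_j/n_j)^{n_j}$. Thus $|\mathcal A_j|\ge2^{n_j}D_j$.

Tverberg's theorem [18] states that any family of at least $(\nu-1)D+1$ points in $\mathbb R^{D-1}$ can be split into $\nu$ parts whose convex hulls have a common point. Apply it with $\nu=2^{n_j}$ and $D=D_j$ to the vectors of nonconstant monomials evaluated at the points of $\mathcal A_j$. We obtain probability measures $\pi_{j,z}$, $z\in\{0,1\}^{n_j}$, supported on disjoint subsets of $\mathcal A_j$. Their moments of degree at most $d_j$ do not depend on $z$.

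*Step 4: joining the blocks.* Call $A\subset\{1,\dots,J\}$ *heavy* if $\sum_{j\in A}d_j>d/2$, and *light* otherwise. Given a bit $\epsilon$, define bits $w_A$ as follows. Put $w_\emptyset=\epsilon$, put $w_A=0$ for heavy $A$, and let the other $w_A$ be independent and uniform.

There are exactly $n_j$ sets with largest element $j$. Following [9], let

$$z_j=\big(w_A+w_{A\setminus\{j\}}\bmod2\big)_{A:\ \max A=j}\in\{0,1\}^{n_j}.$$

These strings have two properties.

- If $U$ is heavy, then $(z_j)_{j\in U}$ determines $\epsilon$. Indeed, the bits indexed by the nonempty initial segments of $U$ sum to $w_U+w_\emptyset=\epsilon$ modulo $2$.
- If $U$ is light, then the law of $(z_j)_{j\in U}$ does not depend on $\epsilon$. Indeed, all subsets of $U$ are light, so flipping $w_A$ for every $A\subset U$ changes $\epsilon$ and preserves the law of the random bits. It leaves $z_j$ unchanged for $j\in U$, because then $A\subset U$ if and only if $A\setminus\{j\}\subset U$.

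Given $z_1,\dots,z_J$, draw the blocks of $\theta$ independently from the measures $\pi_{j,z_j}$. Then $|\theta|^2\le\eta^2d/N$. Let $\pi_\epsilon$ be the law of $x_\theta$.

Suppose $(z_j)$ arises from $\epsilon=0$ and $(z_j')$ from $\epsilon=1$. By the first property, the set of $j$ with $z_j=z_j'$ is light. Its complement has weight at least $m/2$. By (23), the corresponding embeddings are at distance at least

$$\frac{\eta b}{4e}\sqrt{\frac m{2N}}\ge c_1\eta\,\frac{S(m)}{\sqrt{mN}}.$$

This proves (b).

Now take a monomial in $\theta$ of total degree at most $m/2$. The set $U$ of blocks $j$ in which its degree exceeds $d_j$ is light. By Step 3, the conditional mean of the monomial given $z_1,\dots,z_J$ depends only on $(z_j)_{j\in U}$. By the second property, its mean is the same for $\epsilon=0$ and $\epsilon=1$.

*Step 5: total variation.* The density of $x_\theta^{\otimes N}$ with respect to $x_*^{\otimes N}$ is

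$$\sum_{I\subset\{1,\dots,N\}}\ \prod_{i\in I}g_\theta(s_i),$$

and these terms are orthogonal in $L^2(x_*^{\otimes N})$. The terms with $|I|\le m/2$ are polynomials in $\theta$ of degree at most $m/2$, so they cancel in $P_0-P_1$. The sum of the others has squared norm

$$\sum_{i>m/2}\binom Ni|\theta|^{2i}\le\sum_{i>m/2}(4e\eta^2)^i\le e^{-2m},$$

provided $4e\eta_0^2\le e^{-5}$. The densities of $P_0$ and $P_1$ therefore differ by at most $2e^{-m}$ in $L^1$. This proves (c). □
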